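# ORDER BARRIERS FOR OPTIMAL CONTROL PROBLEMS CONSTRAINED BY LEAST-SQUARES FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the state equation of an optimal control problem by a least-squares principle yields finite element methods that are stable on all conforming spaces. We show that they need not be optimally accurate, even when the state, control, and adjoint are smooth. We treat distributed control of $-\Delta+\mathbf b\cdot\nabla+q$ in first-order form, on quasi-uniform meshes. Let the domain be a polygon with a vertex whose angle is not $\pi$ divided by an integer, and near which the coefficients are constant. We prove that some smooth, positive definite weighting of the $L^2$ residuals gives the optimal order, for all degrees and all smooth solutions, if and only if a positive function times the state operator is symmetric and positive definite. For the indefinite Helmholtz equation on an L-shaped domain, with Raviart–Thomas elements of order $k\ge2$ and matching controls, the worst-case order over smooth solutions is exactly $4/3$ for every such weight. For the Poisson equation on a convex domain, the Bramble–Lazarov–Pasciak norm with equal-order elements of degree $k\ge3$ gives exactly order $5/2$ whenever the solution is smooth and the target has a nonzero boundary trace. The lower bounds hold for every penalty parameter and any number of penalty iterations.

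**Key words.** Optimal control, least-squares finite element methods, lower bounds, adjoint consistency, discrete negative norms

**AMS subject classifications.** 65N30, 65N15, 49M25, 49K20

## 1. Introduction.

Least-squares finite element methods turn indefinite and nonsymmetric boundary value problems into positive definite ones. Bochev and Gunzburger [5] studied how to use them in optimal control and compared seven discretizations. Their Method 4 minimizes the cost subject to the least-squares normal equations of the state system. Their Method 5 adds a penalty perturbation, after which the multiplier can be eliminated. It is the only method credited in [5, Table 1] with all six properties listed there, one of which is optimal accuracy.

The error bound [5, (6.12)] contains the approximation error of a multiplier $\mu$ that differs from the usual adjoint. The rates [5, (6.13)–(6.14)] follow only if $\mu$ can be approximated as well as the state, control, and adjoint. This multiplier depends on the residual norm, which the user is free to choose. We ask whether a practical choice makes those rates valid. For distributed elliptic control with smooth solutions on quasi-uniform meshes, we obtain the following answers.

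- *Pointwise weights.* Under the vertex assumption (V) of §4.2, a smooth positive definite weight giving order $k$ for every degree $k$ exists exactly when a positive function times the state operator is symmetric and positive definite (Corollary 4.1). These are problems to which the Ritz method already applies.
- *Indefinite operators.* For symmetric indefinite operators under (V), no such weight guarantees more than order $2\pi/\omega$, where $\omega$ is the vertex angle. This is sharp for the standard Raviart–Thomas spaces with $k\ge2$ if $\omega>\pi$ is the largest angle (Theorem 4.3).
- *Discrete negative norms.* It is suggested in [5, §7.2] that the usual substitutes for the $H^{-1}$ norm remain effective for these methods. For the Poisson equation on a convex domain, with states and controls of degree $k\ge3$, the norm of [7] gives order $5/2$ unless the target vanishes on the boundary. Local mesh weights can reduce the order to $2$, and a spectrally equivalent preconditioner can reduce it to $1$ (§5). All three effects occur on an interval.

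The closest earlier work is that of Keith [15]; see also [10]. The discrete adjoint equation of Method 4 is an $\mathcal{LL}^*$ method in the sense of [8]. Keith showed that the accuracy of such methods is governed by an auxiliary multiplier, which can have corner singularities when the solution is smooth. He gave error estimates and experiments for the unweighted formulation. That mechanism is the starting point of §4. What we add is a lower bound for the state and control themselves, its validity for all weights, and the characterization of the operators for which a weight removes the obstruction. The mechanism in §5 involves no corners, and we know of no earlier analysis of it.

Loss of accuracy through an inconsistent discrete adjoint is also known for stabilized Galerkin methods [9]. Gantner and Stevenson [12] apply the construction of Method 4 to parabolic control and prove quasi-optimality with the multiplier included in the approximation error. Führer and Karkulik [11] instead apply least squares to the optimality system, and Wu and Zhang [18] use the physical adjoint for goal-oriented error estimation. Our lower bounds do not concern these last two approaches.

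We describe the problem and the methods in §2. In §3, we identify a quantity that bounds the error from both sides. It is estimated for pointwise weights in §4 and for discrete negative norms in §5. In §6, we compare the methods and discuss the scope of the results.

## 2. The model problem and its discretization.

### 2.1. The control problem.

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded, connected Lipschitz polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_{\pm1}$ for the $H^{\pm1}$ norms. Let

$$\mathcal Lu=-\Delta u+\mathbf b\cdot\nabla u+qu$$

have real coefficients in $C^\infty(\overline\Omega)$ and be invertible from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$. Given $\widehat u,f\in L^2(\Omega)$, consider

$$\min_{u\in H_0^1,\ \theta\in L^2}\ \tfrac12\|u-\widehat u\|^2+\tfrac12\|\theta\|^2\qquad\text{subject to}\qquad \mathcal Lu=\theta+f. \tag{2.1}$$

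The optimal control is $\theta=p$, where $p\in H_0^1(\Omega)$ solves $\mathcal L^*p=\widehat u-u$. We call (2.1) a *smooth problem* if $u,p\in C^\infty(\overline\Omega)$. Any two smooth functions $u,p$ with zero trace arise in this way, from the data $f=\mathcal Lu-p$ and $\widehat u=u+\mathcal L^*p$.

Set $\Phi=H_0^1(\Omega)\times H(\operatorname{div};\Omega)$ and $\Lambda=\Lambda^*=L^2(\Omega)^{n+1}$. With $\phi=(u,\sigma)$, the constraint reads $B_1\phi+B_2\theta=g$, where

$$B_1\phi=(\sigma+\nabla u,\ \operatorname{div}\sigma+\mathbf b\cdot\nabla u+qu),\qquad B_2\theta=(0,-\theta),\qquad g=(0,f).$$

The operator $B_1:\Phi\to\Lambda$ is an isomorphism, because

$$B_1(v,\tau)=(\mathbf R,R_0)\quad\Longleftrightarrow\quad \mathcal Lv=R_0-\operatorname{div}\mathbf R,\quad \tau=\mathbf R-\nabla v. \tag{2.2}$$

Hence the hypotheses of [5, §2] hold. The ordinary Lagrange multiplier is $\lambda=(\nabla p,p)$. Indeed, $(B_1(v,\tau),\lambda)=(\widehat u-u,v)$ and $(B_2\nu,\lambda)=-(\theta,\nu)$.

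### 2.2. The least-squares constrained methods.

A bounded, self-adjoint, coercive operator $D$ on $\Lambda$ defines

$$[R,S]=(R,D^{-1}S),\qquad |R|=[R,R]^{1/2}.$$

The least-squares functional is $|B_1\phi+B_2\theta-g|^2$. We allow $D$ to depend on the mesh, provided that, with a fixed $C_0$,

$$\|v\|_1\le C_0|B_1(v,\tau)|\quad\forall\,(v,\tau)\in\Phi,\qquad |R|\le C_0\|R\|\quad\forall\,R\in\Lambda. \tag{2.3}$$

The meshes are simplicial, shape regular, and quasi-uniform, with maximal diameter $h$. For $k\ge1$, let $\Phi^h=V^h\times\Sigma^h$ and choose the spaces as follows:

- $V^h\subset H_0^1(\Omega)$ consists of continuous $P_k$ elements;
- $\Sigma^h$ is the Raviart–Thomas space $RT_{k-1}$ or consists of continuous $P_k^n$ elements;
- $\Theta^h$ consists of discontinuous $P_{k-1}$, continuous $P_k$, or discontinuous $P_k$ elements.

Each choice approximates smooth functions to order $h^k$ in $\Phi\times L^2(\Omega)$.

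We seek $\phi^h=(u^h,\sigma^h)\in\Phi^h$, $\theta^h\in\Theta^h$, and $\mu^h\in\Phi^h$ such that, for all $\psi=(v,\tau)\in\Phi^h$ and $\nu\in\Theta^h$,

$$(u^h-\widehat u,v)+[B_1\psi,B_1\mu^h]=0, \tag{2.4}$$

$$(\theta^h,\nu)+[B_2\nu,B_1\mu^h]=0, \tag{2.5}$$

$$[B_1\phi^h+B_2\theta^h-g,B_1\psi]-\epsilon\,\widetilde d(\mu^h,\psi)=0. \tag{2.6}$$

Here $\widetilde d$ is a symmetric positive definite form. The case $\epsilon=0$ is Method 4 of [5], and the case $\epsilon>0$ is Method 5. The exact solution satisfies these equations with $\epsilon=0$ and with the multiplier

$$\mu=B_1^{-1}D\lambda. \tag{2.7}$$

We call $(\phi^h,\theta^h)$ a *least-squares constrained approximation* if (2.4) and (2.5) hold for some $\mu^h\in\Phi^h$. This class contains Method 4 and Method 5, for arbitrary $\epsilon$ and $\widetilde d$. It also contains every iterated penalty approximation [5, (7.1)–(7.2)], since the corrections there satisfy the homogeneous forms of (2.4) and (2.5).

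We use two error measures,

$$e_0=\|u-u^h\|+\|\theta-\theta^h\|,\qquad e_1=|B_1(\phi-\phi^h)|+\|\theta-\theta^h\|,$$

so that $e_0\le Ce_1$. Throughout the paper:

- lower bounds on $e_0$ apply to every least-squares constrained approximation;
- upper bounds on $e_1$ apply to (2.4)–(2.6) with $0\le\epsilon\le1$ and $\widetilde d(\psi,\psi)\le C_0|B_1\psi|^2$.

The mesh size is always assumed sufficiently small. The positive constants $c,C$ may depend on $k$, the problem, and the mesh family, and on the weight in §4. They do not depend on $h$ or $\epsilon$.

## 3. Two-sided error estimates.

Let $\Pi$ be the orthogonal projection onto $\Phi^h$ for the norm $|B_1\cdot|$, and let $Q$ be the $L^2$ projection onto $\Theta^h$. Define

$$\eta=|B_1(\phi-\Pi\phi)|+\|\theta-Q\theta\|,\qquad \rho=|B_1(\mu-\Pi\mu)|,$$

$$\delta=\sup_{0\ne\nu\in\Theta^h}\frac{[B_2\nu,B_1(\mu-\Pi\mu)]}{\|\nu\|},\qquad 
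\kappa=\sup_{0\ne\nu\in\Theta^h}\ \inf_{\psi\in\Phi^h}\frac{|B_2\nu-B_1\psi|}{\|\nu\|}.$$

For a smooth problem, $\eta\le Ch^k$. Any loss of order is measured by $\delta$.

**THEOREM 3.1.** *Let (2.3) hold. Then*

$$e_0\ge c\,\delta\qquad\text{and}\qquad e_1\le C\big(\eta+\delta+\epsilon|D\lambda|\big),$$

*where the constants depend only on $C_0$.*

*Proof.* Subtract (2.4) from its exact counterpart and take $\psi=\Pi\mu-\mu^h$. This gives $|B_1(\Pi\mu-\mu^h)|\le C_0\|u-u^h\|$. From (2.5),

$$[B_2\nu,B_1(\mu-\Pi\mu)]=-(\theta-\theta^h,\nu)-[B_2\nu,B_1(\Pi\mu-\mu^h)].$$

Hence $\delta\le\|\theta-\theta^h\|+C_0^2\|u-u^h\|$.

For the upper bound, put $e_\phi=(e_u,e_\sigma)=\phi^h-\Pi\phi$, $e_\theta=\theta^h-Q\theta$, and $e_\mu=\mu^h-\Pi\mu$. These functions solve (2.4)–(2.6) with $\widehat u=0$, $g=0$, and the respective right-hand sides

$$(u-u_\Pi,v),\qquad [B_2\nu,B_1(\mu-\Pi\mu)],\qquad [B_2(\theta-Q\theta),B_1\psi]+\epsilon\,\widetilde d(\Pi\mu,\psi),$$

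where $u_\Pi$ is the first component of $\Pi\phi$. The norms of these functionals are at most $Y=C(\eta+\delta+\epsilon|D\lambda|)$.

Let $Z=|B_1e_\phi|+\|e_\theta\|+|B_1e_\mu|$. Testing the three equations with $e_\phi$, $e_\theta$, and $-e_\mu$ and adding gives

$$X^2:=\|e_u\|^2+\|e_\theta\|^2+\epsilon\,\widetilde d(e_\mu,e_\mu)\le YZ.$$

Testing the first equation with $e_\mu$ and the third with $e_\phi$ gives $Z\le C(X+Y)$. Therefore $Z\le CY$, and the triangle inequality yields the bound. The same estimate shows that (2.4)–(2.6) is uniquely solvable. □

The second part of the next lemma adapts a duality argument familiar from lower bounds for the pollution effect; cf. [17].

**LEMMA 3.1.** *We have $\delta\le\kappa\rho$ and $\kappa\le C_0$. Moreover, if*

$$D\lambda=B_1\psi+B_2\nu+R,\qquad \psi\in\Phi^h,\quad \nu\in\Theta^h,\quad |R|\le\rho/2, \tag{3.1}$$

*then $\delta\,\|\nu\|\ge\rho^2/2$.*

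*Proof.* The element $S=B_1(\mu-\Pi\mu)$ is $[\cdot,\cdot]$-orthogonal to $B_1\Phi^h$. This gives $\delta\le\kappa\rho$, while $\kappa\le C_0$ follows from (2.3). Under (3.1),

$$\rho^2=[D\lambda,S]=[B_2\nu+R,S]\le\delta\|\nu\|+\rho^2/2.\qquad\square$$

## 4. Functionals with pointwise weights.

In this section $\Omega$ is a polygon. A *weight* is a symmetric $3\times3$ matrix field

$$M=\begin{pmatrix}A&\mathbf m\\ \mathbf m^T&m_0\end{pmatrix}$$

that is smooth and positive definite on $\overline\Omega$ and independent of $h$. We let $D$ be multiplication by $M$, so (2.3) holds. The usual $L^2$ functional has $M=I$. General weights cover all smooth invertible rescalings and recombinations of the first-order equations.

Each weight defines an operator

$$L_Mp=-\operatorname{div}(A\nabla p)+(m_0-\operatorname{div}\mathbf m)p,\qquad 
\langle L_Mp,z\rangle=\int_\Omega M(\nabla p,p)\cdot(\nabla z,z),$$

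which is symmetric and coercive on $H_0^1(\Omega)$. Direct computation gives

$$D\lambda=B_1(0,\,A\nabla p+\mathbf mp)-B_2L_Mp. \tag{4.1}$$

By (2.2), the multiplier is

$$\mu=(v,\ A\nabla p+\mathbf mp-\nabla v),\qquad v=\mathcal L^{-1}L_Mp. \tag{4.2}$$

### 4.1. An optimal weight for symmetrizable operators.

We call $\mathcal L$ *positively symmetrizable* if $a^{-1}\mathcal L$ is symmetric and coercive on $H_0^1(\Omega)$ for some positive $a\in C^\infty(\overline\Omega)$. Equivalently, $p\mapsto\mathcal L(ap)$ is symmetric and coercive. Since

$$\mathcal L(ap)=-\operatorname{div}(a\nabla p)+(a\mathbf b-\nabla a)\cdot\nabla p+(\mathcal La)p,$$

symmetry means that $\mathbf b=\nabla\log a$.

**THEOREM 4.1.** *Let $\mathcal L$ be positively symmetrizable. Then there is a weight, depending only on $\mathcal L$ and $\Omega$, such that $e_1\le C(h^k+\epsilon)$ for every $k\ge1$ and every smooth problem.*

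*Proof.* Write $Lp=\mathcal L(ap)=-\operatorname{div}(a\nabla p)+q_ap$, and extend $a$ and $q_a$ smoothly beyond $\overline\Omega$.

The first Dirichlet eigenvalue of $L$ is positive on some smooth domain containing $\overline\Omega$. Otherwise, take $L^2$-normalized first eigenfunctions on domains shrinking to $\overline\Omega$. They are bounded in $H^1$, so a subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit $y$ is nonzero and supported in $\overline\Omega$, hence lies in $H_0^1(\Omega)$. It satisfies $\langle Ly,y\rangle\le0$, contrary to coercivity.

The first eigenfunction on the larger domain gives $w\in C^\infty(\overline\Omega)$ with $w>0$ and $Lw>0$ on $\overline\Omega$. Set

$$A=aI,\qquad \mathbf m=-a\nabla w/w,\qquad m_0=q_a+\operatorname{div}\mathbf m.$$

The Schur complement $m_0-\mathbf m\cdot\mathbf m/a$ equals $Lw/w>0$, so $M$ is a weight. Also $L_M=L$. Thus (4.2) gives

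$$\mu=\big(ap,\ (\mathbf m-\nabla a)p\big),$$

which is smooth. Consequently $\delta\le C_0\rho\le Ch^k$, and Theorem 3.1 applies. □

**REMARK 4.1.** For $\mathcal L=-\Delta$ and $\overline\Omega\subset\{|x_1|<\pi/2\}$, one may take $w=\cos x_1$. The functional is then

$$\|\sigma+\nabla u\|^2+\big\|\operatorname{div}\sigma-\theta-f-\tan x_1\,(\sigma_1+\partial_1u)\big\|^2. \tag{4.3}$$

The construction combines two known ideas. One is the classical substitution by a positive supersolution; see, e.g., [1]. The other is the connection between least-squares and Ritz principles in the presence of a positive reaction term [6].

### 4.2. Vertex singularities of the multiplier.

Our lower bounds use the following assumption.

**(V)** *The polygon has a vertex with interior angle $\omega$ such that $s=\pi/\omega$ is not an integer, and $\mathbf b$ and $q$ are constant near this vertex.*

Let $s=s_1<s_2<\cdots$ be the nonintegers among $s,2s,3s,\dots$. The functions in the next lemma are the classical dual singular functions [4, 13].

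**LEMMA 4.1.** *Let (V) hold. There are linearly independent solutions $z_1,z_2,\ldots\in C^\infty(\Omega)$ of $\mathcal L^*z=0$ with the following properties.*

(i) *$z_1>0$ near the vertex, and $\xi z_1\in H_0^1(\Omega)$ for every $\xi\in C^\infty(\overline\Omega)$ that vanishes near the vertex.*

(ii) *If $F\in C_c^\infty(\Omega)$, $(F,z_j)\ne0$, and $k>s_j$, then*

$$\inf_{\chi\in V^h}\|\nabla(\mathcal L^{-1}F-\chi)\|\ge c\,h^{s_j}.$$

*Proof.* Place the vertex at the origin and use polar coordinates with $0<\varphi<\omega$. Suppose first that $\mathbf b=0$ and $q=q_0$ near the origin. For $t$ not a negative integer, let

$$E_t(r)=r^t\sum_{m\ge0}\frac{(q_0r^2/4)^m}{m!\,(t+1)\cdots(t+m)}.$$

Then $-\Delta+q_0$ annihilates $E_t(r)\sin t\varphi$. For $t>0$ and $|q_0|r^2\le1$, we have $\frac12\le E_t(r)/r^t\le\frac32$. By separation of variables, any $v\in H_0^1(\Omega)$ with $(-\Delta+q_0)v=0$ near the origin has, for some $r_0>0$, an expansion

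$$v=\sum_{t\in\{s,2s,\dots\}}\gamma_tE_t(r)\sin t\varphi,\qquad |\gamma_t|\le Cr_0^{-t}. \tag{4.4}$$

It may be differentiated termwise for $0<r<r_0$.

Let $\widehat z_j$ be $E_{-s_j}(r)\sin s_j\varphi$ multiplied by a radial cutoff of small support that equals one near the origin. The function $\mathcal L^*\widehat z_j$ is bounded and vanishes near the origin. Solve $\mathcal L^*w_j=\mathcal L^*\widehat z_j$ with $w_j\in H_0^1(\Omega)$, and put $z_j=\widehat z_j-w_j$. By (4.4) and $|\sin ms\varphi|\le m\sin s\varphi$, we have $|w_j|\le Cr^s\sin s\varphi$ near the origin. This proves (i). The $z_j$ are independent because they have distinct growth rates $r^{-s_j}$.

Now let $v=\mathcal L^{-1}F$. Apply Green's formula outside a small circle and use the Wronskian identity $r(E_t'E_{-t}-E_tE_{-t}')=2t$ at $t=s_j$. We obtain

$$(F,z_j)=\int_\Omega\big(\widehat z_j\,\mathcal Lv-v\,\mathcal L^*\widehat z_j\big)=\omega s_j\gamma_{s_j}.$$

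If $(F,z_j)\neq0$, there is therefore a least noninteger $t\le s_j$ with $\gamma_t\ne0$. The terms of (4.4) with integer exponent sum to a function that is smooth in a full neighborhood of the origin. Hence

$$v=v_0+\gamma_tr^t\sin t\varphi+v_1,\qquad v_0\ \text{smooth},\qquad |v_1|+r|\nabla v_1|=o(r^t). \tag{4.5}$$

If $\mathbf b=\mathbf b_0\ne0$ near the origin, apply the preceding argument to $e^{-\mathbf b_0\cdot x/2}\mathcal L\,e^{\mathbf b_0\cdot x/2}$, and multiply the resulting $z_j$ by $e^{-\mathbf b_0\cdot x/2}$. Property (i) and the form (4.5) are preserved.

An element touching the origin contains a disc $\mathcal B$ of radius at least $ch$. Write $\zeta=x_1+ix_2$, and let $\zeta_0$ be the center of $\mathcal B$. The function

$$(\partial_2+i\partial_1)(r^t\sin t\varphi)=t\zeta^{t-1}$$

is holomorphic in $\mathcal B$. Its $k$th Taylor coefficient at $\zeta_0$ has modulus at least $ch^{t-1-k}$, because $t$ is not an integer and $|\zeta_0|\le h$. In $L^2(\mathcal B)$, the power $(\zeta-\zeta_0)^k$ has norm at least $ch^{k+1}$. It is orthogonal to all other powers and to all polynomials in $x$ of degree at most $k-1$.

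It follows that $\nabla(r^t\sin t\varphi)$ has $L^2(\mathcal B)$ distance at least $ch^t$ from $P_{k-1}^2$. The terms $v_0$ and $v_1$ change this distance by $O(h^{k+1})$ and $o(h^t)$, respectively. Since $t\le s_j<k$, this proves (ii). □

**LEMMA 4.2.** *Let (V) hold, let $M$ be a weight, and let $p\in C_c^\infty(\Omega)$ satisfy $(L_Mp,z_j)\ne0$. Then $e_0\ge ch^{2s_j}$ for every $k>s_j$ and every problem with adjoint $p$.*

*Proof.* By (2.3), (4.2), and Lemma 4.1, $\rho\ge ch^{s_j}$. Approximate the smooth functions $A\nabla p+\mathbf mp$ and $L_Mp$ in (4.1) from $\Sigma^h$ and $\Theta^h$. This gives the decomposition in (3.1), with $\|\nu\|\le C$ and $|R|\le Ch^k\le\rho/2$. Lemma 3.1 and Theorem 3.1 complete the proof. □

### 4.3. Necessity of symmetrizability.

By Lemma 4.2, a weight that is optimal for all degrees must satisfy $L_Mz_j=0$ for every $j$. Five of these equations already determine $L_M$ up to a scalar factor.

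**LEMMA 4.3.** *If the equations $\mathcal L^*z=0$ and $L_Mz=0$ have five linearly independent common solutions in $\Omega$, then $\mathcal L$ is positively symmetrizable.*

*Proof.* A solution of $\mathcal L^*z=0$ that vanishes on a disc vanishes throughout $\Omega$ [2]. The five solutions are therefore independent on every disc. Put $a=\frac12\operatorname{tr}A>0$. They are all annihilated by

$$P=L_M-a\mathcal L^*=\beta_1(\partial_{11}-\partial_{22})+2\beta_2\partial_{12}+\mathbf d\cdot\nabla+d_0,$$

whose coefficients are smooth and real. We show that $P=0$.

Suppose that $(\beta_1,\beta_2)\ne0$ throughout some disc. Differentiating $\mathcal L^*z=0$ and $Pz=0$ once gives four linear equations for the four third derivatives of $z$. This system is nonsingular. Indeed, a null vector corresponds to a harmonic cubic $\operatorname{Re}(\gamma\zeta^3)$ annihilated by the frozen principal part of $P$. That principal part maps the cubic to $12\operatorname{Re}\big(\gamma(\beta_1+i\beta_2)\zeta\big)$, so $\gamma=0$.

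Thus the six derivatives of $z$ of order at most two satisfy a homogeneous linear ordinary differential system along each radius of the disc. Their values at the center determine $z$ on the disc. These values obey the two independent constraints $\mathcal L^*z=Pz=0$. The common solutions therefore span at most four dimensions, a contradiction. Hence $\beta_1=\beta_2=0$ in $\Omega$.

Suppose next that $\mathbf d\ne0$ throughout some disc, and let $H$ be the Hessian of $z$. The equations $\nabla Pz=0$ and $\mathcal L^*z=0$ express $H\mathbf d$ and $\operatorname{tr}H$ in terms of $z$ and $\nabla z$. They determine $H$, because a symmetric, trace-free $2\times2$ matrix with a nonzero null vector vanishes. The same argument now bounds the dimension by three. Hence $\mathbf d=0$.

Finally, $d_0z=0$ for all five solutions, so $d_0=0$. Thus $L_M=a\mathcal L^*$. Taking adjoints gives $\mathcal L(ap)=L_Mp$, and this operator is symmetric and coercive. □

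**THEOREM 4.2.** *Let (V) hold, and suppose that $\mathcal L$ is not positively symmetrizable. For every weight there is a problem with $u=0$ and $p\in C_c^\infty(\Omega)$ such that*

$$e_0\ge c\,h^{2s_5}\qquad\text{for every }k>s_5.$$

*Proof.* By Lemma 4.3, $L_Mz_j\not\equiv0$ for some $j\le5$. Choose $p\in C_c^\infty(\Omega)$ with $(L_Mp,z_j)=(p,L_Mz_j)\ne0$, and apply Lemma 4.2. □

Theorems 4.1 and 4.2 give the following characterization.

**COROLLARY 4.1.** *Let (V) hold. A weight for which $e_1\le C(h^k+\epsilon)$ for all degrees $k$ and all smooth problems exists if and only if $\mathcal L$ is positively symmetrizable.*

For example, no such weight exists if $\Omega$ is nonconvex, $q=0$, and $\mathbf b$ is a nonzero, compactly supported, divergence-free field. This holds however small $\mathbf b$ is.

### 4.4. Exact orders.

For indefinite operators, the first singular function already defeats every weight. Let $M_-$ and $M_+$ be the extreme eigenvalues of $M$ over $\overline\Omega$.

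**THEOREM 4.3.** *Let (V) hold.*

(i) *Suppose that $\mathbf b=0$ and $\mathcal L$ has a negative Dirichlet eigenvalue. For each $K\ge1$ there is a single problem, with $u=0$ and $p\in C_c^\infty(\Omega)$, such that $e_0\ge ch^{2\pi/\omega}$ for all $k>\pi/\omega$ and all weights with $M_+/M_-\le K$.*

(ii) *If $\mathcal L=-\Delta$, $M=I$, and $k>\pi/\omega$, the same lower bound holds whenever $p\in C_c^\infty(\Omega)$ is nonnegative and nonzero.*

(iii) *Suppose that $\omega>\pi$ is the largest angle of $\Omega$, $k\ge2$, $\Sigma^h=RT_{k-1}$, and $\Theta^h$ consists of discontinuous $P_{k-1}$ elements. Then $e_1\le C(h^{2\pi/\omega}+\epsilon)$ for every weight and every smooth problem.*

*Proof.* By Lemma 4.1(i), $y=\min(z_1,0)$ belongs to $H_0^1(\Omega)$ and vanishes near the vertex.

(i) If $y=0$, then $z_1>0$ in $\Omega$ by the strong maximum principle. Jacobi's identity then gives

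$$(\mathcal L\xi,\xi)=\|z_1\nabla(\xi/z_1)\|^2\ge0\qquad\forall\,\xi\in C_c^\infty(\Omega),$$

contrary to the hypothesis. Thus $y\ne0$.

Approximate $y$ in $H^1$ by functions $p\in C_c^\infty(\Omega')$, where $\Omega'=\Omega\cap\{r>r_1\}$ and $r_1>0$ is fixed and small. Then

$$(L_Mp,z_1)=\int_\Omega M(\nabla p,p)\cdot(\nabla z_1,z_1)\ge M_-\|y\|_1^2-M_+\|p-y\|_1\|z_1\|_{H^1(\Omega')}.$$

One choice of $p$ makes the right-hand side positive whenever $M_+/M_-\le K$. Now apply Lemma 4.2 with $j=1$.

(ii) Testing $\Delta z_1=0$ with $y$ gives $y=0$, so $z_1>0$. Since $L_M=-\Delta+1$, we have $(L_Mp,z_1)=(p,z_1)>0$. Lemma 4.2 applies again.

(iii) For $F\in L^2(\Omega)$, the function $v=\mathcal L^{-1}F$ satisfies $\|\Delta v\|\le C\|F\|$. By [13, Chapter 4], it is the sum of an $H^2$ function and multiples of the cut-off functions $r_i^{\pi/\omega_i}\sin(\pi\varphi_i/\omega_i)$ at the reentrant vertices. The $H^2$ norm and the coefficients are bounded by $C\|F\|$.

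Interpolate these terms separately, using scaling on the elements at the vertices. The Lagrange interpolation error of $v$ in $H^1$ and the Raviart–Thomas interpolation error of $\nabla v$ in $L^2$ are at most $Ch^s\|F\|$. The divergence of the latter error is

$$(I-Q)\Delta v=(I-Q)(\mathbf b\cdot\nabla v+qv-F).$$

The same decomposition bounds $\|(I-Q)(\mathbf b\cdot\nabla v+qv)\|$ by $Ch^s\|F\|$. Since $B_1(v,-\nabla v)=-B_2F$, we conclude that

$$\inf_{\psi\in\Phi^h}|B_2F-B_1\psi|\le C\big(h^s\|F\|+\|F-QF\|\big).$$

Taking $F\in\Theta^h$ gives $\kappa\le Ch^s$. Taking $F=L_Mp$ and using (4.1) gives $\rho\le Ch^s$. Hence $\delta\le Ch^{2s}$. Since $2s<2\le k$, Theorem 3.1 gives the result. □

## 5. Functionals with discrete negative norms.

In this section $\mathcal L=-\Delta$, $\Omega$ is convex, and $k\ge3$. The proofs also apply without change to the periodic channel $(\mathbb R/\mathbb Z)^{n-1}\times(0,1)$. On an interval or a channel, all smooth data give a smooth problem.

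Define $T^h:L^2(\Omega)\to V^h$ by $(\nabla T^hF,\nabla\chi)=(F,\chi)$ for all $\chi\in V^h$. Let $\alpha$ be constant on each element, with $ch^2\le\alpha\le Ch^2$. We take

$$D^{-1}(\mathbf R,R_0)=\big(\mathbf R,(\alpha+T^h)R_0\big),\qquad \|F\|_{-1,h}^2=(\alpha F,F)+\|\nabla T^hF\|^2.$$

For $\alpha=h^2$, this is the functional of Bramble, Lazarov, and Pasciak [7] with an exact Poisson solver. Quasi-interpolation gives $\|F\|_{-1}\le C\|F\|_{-1,h}\le C\|F\|$, so (2.3) follows from (2.2). In particular, for a given control with a smooth state, the least-squares state error is $O(h^k)$.

### 5.1. Exact Poisson solves.

For a piecewise smooth function $\xi$, let

$$\mathcal N(\xi)^2=h\sum_\Gamma\|\operatorname{jump}_\Gamma\xi\|_{L^2(\Gamma)}^2.$$

The sum runs over all mesh faces, and the jump on a boundary face is the trace. Set

$$J_h=\mathcal N(\alpha\Delta p)=\mathcal N\big(\alpha(u-\widehat u)\big).$$

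Note that $J_h\le Ch^2$.

**THEOREM 5.1.** *Let $\Theta^h$ consist of discontinuous $P_k$ elements, or let $\alpha$ be constant and $\Theta^h$ consist of continuous $P_k$ elements. Then, for every smooth problem,*

$$e_0\ge cJ_h-Ch^3\qquad\text{and}\qquad e_1\le C(J_h+h^3+\epsilon).$$

*Proof.* Let $w=(\alpha+T^h)^{-1}p$, $\ell=w+\Delta p$, and $\mu_0=(2p,-\nabla p)$. Since $B_1\mu_0=(\nabla p,-\Delta p)$, we have

$$D\lambda=(\nabla p,w)=B_1\mu_0+(0,\ell). \tag{5.1}$$

The function $\mu_0$ is smooth. Also, $-T^h\Delta p$ is the Ritz projection of $p$, so

$$(\alpha+T^h)\ell=G:=\alpha\Delta p+p+T^h\Delta p,\qquad \|G-\alpha\Delta p\|\le Ch^3. \tag{5.2}$$

Below, $\nabla_h$ and $\Delta_h$ denote elementwise derivatives, and $I^h$ denotes Lagrange interpolation of degree $k$.

*Step 1: an upper bound for $\ell$.* For every piecewise polynomial $\xi$ of degree $k$, nodal averaging [14] provides $\chi\in V^h$ with

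$$\|\xi-\chi\|+h\|\nabla_h(\xi-\chi)\|\le C\mathcal N(\xi).$$

Take $\xi=\alpha I^h\Delta p$. Then $\|\nabla_h\xi\|\le Ch^2$, $\|\xi-G\|\le Ch^3$, and $\mathcal N(\xi)\le J_h+Ch^3$. By (5.2),

$$\|\ell\|_{-1,h}^2=(\nabla\chi,\nabla T^h\ell)+(G-\chi,\ell)\le C\big(\|\nabla\chi\|+h^{-1}\|G-\chi\|\big)\|\ell\|_{-1,h}.$$

Together with (5.1), this yields

$$\rho+\|\ell\|_{-1,h}+h\|\ell\|\le C(J_h/h+h^2),\qquad |D\lambda|\le C. \tag{5.3}$$

*Step 2: a lower bound for $\rho$.* By (5.1), there is $(v,\tau)\in\Phi^h$ such that

$$\|\tau+\nabla v\|^2+\|\ell-\operatorname{div}\tau\|_{-1,h}^2\le\rho_1^2,\qquad \rho_1=\rho+Ch^k.$$

Put $y=T^h\ell\in V^h$. The definition of $T^h$ gives $\|\nabla(T^h\operatorname{div}\tau-v)\|\le\|\tau+\nabla v\|$, and hence $\|\nabla(y-v)\|\le2\rho_1$. On each element,

$$\ell+\Delta y=(\ell-\operatorname{div}\tau)+\operatorname{div}(\tau+\nabla v)+\Delta(y-v).$$

Inverse inequalities therefore give $\|\ell+\Delta_hy\|\le C\rho_1/h$.

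Let $m$ be the elementwise mean of $\Delta p$. Since $\alpha\ell+y=G$ and $\Delta_h(\alpha m)=0$, we obtain

$$\|(I-\alpha\Delta_h)(y-\alpha m)\|=\|G-\alpha m-\alpha(\ell+\Delta_hy)\|\le C(h\rho+h^3).$$

On the polynomials of degree at most $k$ on an element, $\Delta$ is nilpotent. Thus $I-\alpha\Delta$ has the inverse $\sum_{0\le j\le k/2}(\alpha\Delta)^j$, which is uniformly bounded in $L^2$ by inverse inequalities. It follows that $\|y-\alpha m\|\le C(h\rho+h^3)$.

The function $y$ has no jumps and has zero trace. The discrete trace inequality gives

$$\mathcal N(\alpha m)=\mathcal N(y-\alpha m)\le C\|y-\alpha m\|.$$

Since $\mathcal N(\alpha m-\alpha\Delta p)\le Ch^3$, we conclude that

$$J_h\le C(h\rho+h^3). \tag{5.4}$$

*Step 3: the lower error bound.* By the hypothesis on the control space,

$$\ell^h=\alpha^{-1}(I^hp-T^hw)+I^h\Delta p$$

belongs to $\Theta^h$. Since $w=\alpha^{-1}(p-T^hw)$, we have $\|\ell-\ell^h\|\le Ch^{k-1}\le Ch^2$. Hence (5.1) gives $D\lambda=B_1\psi-B_2\ell^h+R$, with $\psi\in\Phi^h$ and $|R|\le Ch^2$.

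We may assume that $J_h\ge C_1h^3$ for a large fixed $C_1$, since the lower bound is otherwise trivial. Then (5.4) and (5.3) give $\rho\ge cJ_h/h\ge2|R|$ and $\|\ell^h\|\le CJ_h/h^2$. Lemma 3.1 yields $\delta\ge cJ_h$, and Theorem 3.1 applies.

*Step 4: the upper error bound.* For $F\in L^2(\Omega)$, convexity gives $v=(-\Delta)^{-1}F\in H^2(\Omega)$. Continuous piecewise linear quasi-interpolation provides $(\chi,\tau)\in\Phi^h$ with

$$\|v-\chi\|_1+\|\nabla v+\tau\|+h\|\operatorname{div}(\nabla v+\tau)\|\le Ch\|F\|.$$

For any $\mathbf q\in H(\operatorname{div};\Omega)$, we have $\|\operatorname{div}\mathbf q\|_{-1,h}\le Ch\|\operatorname{div}\mathbf q\|+\|\mathbf q\|$. Hence $\kappa\le Ch$. By (5.3), $\delta\le\kappa\rho\le C(J_h+h^3)$, and Theorem 3.1 completes the proof. □

**COROLLARY 5.1.** *Let the hypotheses of Theorem 5.1 hold.*

(i) *If $\alpha=h^2$ and $\widehat u\not\equiv0$ on $\partial\Omega$, then $e_0\ge ch^{5/2}$ and $e_1\le C(h^{5/2}+\epsilon)$.*

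(ii) *Let $\Omega$ be an interval whose elements have alternating lengths $h$ and $h/2$, and let $\alpha$ be the squared element length. If $\theta\ne0$, then $e_0\ge ch^2$ and $e_1\le C(h^2+\epsilon)$.*

*Proof.* In case (i) only boundary faces contribute, and $J_h=h^{5/2}\|\widehat u\|_{L^2(\partial\Omega)}$. In case (ii), $\alpha$ jumps by $3h^2/4$ at every interior node. By Riemann sums, $J_h^2/h^4$ tends to a positive multiple of $\|\Delta p\|^2>0$. □

**REMARK 5.1.** With the exact $H^{-1}$ norm, the multiplier is the smooth function $\mu_0$. The loss of order is thus caused by the computable replacement for that norm.

### 5.2. Preconditioned Poisson solves.

In practice, $T^h$ is replaced by a preconditioner. Let $\widetilde T^h=(I+W)T^h$, where $W$ is self-adjoint on $V^h$ for the inner product $(\nabla\cdot,\nabla\cdot)$ and has norm at most $t$. Then $\widetilde T^h$ is symmetric on $L^2(\Omega)$, and

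$$(1-t)(T^hF,F)\le(\widetilde T^hF,F)\le(1+t)(T^hF,F).$$

**THEOREM 5.2.** *Let $\alpha=h^2$, let $\Theta^h$ consist of continuous or discontinuous $P_k$ elements, and fix $0<t\le\frac12$. For every smooth problem and every such preconditioner, $e_1\le C(h+\epsilon)$. If $\theta\ne0$, there are such preconditioners, depending on the problem and the mesh, for which $e_0\ge c\,t\,h$.*

*Proof.* By spectral equivalence, the bounds $\kappa\le Ch$ and $\rho\le|D\lambda|=(D\lambda,\lambda)^{1/2}\le C$ persist. They give the upper bound.

Let $\xi$ be the piecewise linear hat function of an interior vertex, and choose $\gamma$ so that $\xi^k-\gamma\xi$ has mean zero. Let $\nu_0\in V^h$ be a multiple of this function with $\|\nu_0\|=1/h$. The Poincaré inequality on a ball of radius $h$ gives $\|\nu_0\|_{-1}\le C$. With an inverse inequality, this yields

$$\|\nabla T^h\nu_0\|+\|\nabla(h^2\nu_0)\|\le C.$$

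By affine equivalence, $\nu_0$ has $L^2$ distance at least $c/h$ from the piecewise polynomials of degree $k-1$. These include $\operatorname{div}\Sigma^h$.

Keep $w$ and $\ell$ from the proof of Theorem 5.1. By (5.3), $\|\ell\|_{-1,h}\le Ch^{3/2}$, so $\|\nabla T^hw\|\to\|\nabla p\|>0$. Let $\beta=c_1t$ with $c_1$ small, and set

$$\chi_1=T^h(w+\beta\nu_0),\qquad \chi_2=-\beta(h^2+T^h)\nu_0.$$

Both functions lie in $V^h$, and $\|\nabla\chi_2\|\le t\|\nabla\chi_1\|$. A suitable multiple $W$ of an orthogonal reflection therefore has norm at most $t$ and maps $\chi_1$ to $\chi_2$. For this choice, $(h^2+\widetilde T^h)(w+\beta\nu_0)=p$. Hence

$$D\lambda=B_1\mu_0-B_2(\beta\nu_0)+(0,\ell)=B_1\psi-B_2(\beta\nu_0)+R,$$

with $\psi\in\Phi^h$ and $|R|\le Ch^{3/2}$. The distance bound for $\nu_0$ gives $\rho\ge c\beta-Ch^{3/2}$. For small $h$, Lemma 3.1 yields $\delta\ge c\beta^2/(\beta/h)=c\beta h$. Theorem 3.1 completes the proof. □

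## 6. Concluding discussion.

### 6.1. Comparison of the methods.

Table 1 lists the worst-case orders of Methods 4 and 5 over smooth problems. In the first four rows, the domain is $(-1,1)^2\setminus[0,1)^2$, assumption (V) holds at the reentrant vertex, and the spaces are those of Theorem 4.3(iii). Here $s_1=2/3$ and $s_5=14/3$. The last three rows use the assumptions of §5.

TABLE 1. *Orders of the least-squares constrained methods, with the best choice of $\epsilon$.*

| Residual norm | State operator | Order |
|---|---|---|
| unweighted $L^2$ | $-\Delta$ | $4/3$ |
| weighted as in (4.3) | $-\Delta$ | $k$ |
| any weight | symmetric indefinite | $4/3$ |
| any weight | $\mathbf b$ not a gradient | at most $28/3$ |
| discrete negative, $\alpha=h^2$ | $-\Delta$ | $5/2$ |
| discrete negative, local weights of Corollary 5.1(ii) | $-\Delta$ | $2$ |
| discrete negative, worst preconditioner | $-\Delta$ | $1$ |

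Applying least squares to the optimality system is quasi-optimal in terms of the state, control, and ordinary adjoint; see [5, Theorem 4.3] and [11]. With spaces of order $k$, that approach has order $k$ on all of these problems.

Even direct penalization, which is Method 3 of [5] and is prone to locking, escapes the barriers. It minimizes the cost plus $\frac1{2\epsilon}|B_1\phi+B_2\theta-g|^2$ over $\Phi^h\times\Theta^h$. In the associated energy norm, the consistency error is at most $\epsilon^{1/2}|D\lambda|$ and the approximation error is at most $C\epsilon^{-1/2}h^k$. The classical penalty argument (cf. [3]) with $\epsilon=h^k$ gives $e_1\le Ch^{k/2}$. For large $k$, Method 3 therefore has a higher worst-case order than Method 5 in every row except the second.

### 6.2. Scope of the results.

The stability of Methods 4 and 5 and the estimate [5, (6.12)] are not contradicted. What fails is the inference of an optimal rate from the regularity of the state, control, and adjoint.

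On a polygon, typical data also make the state singular. The results of §4 show that these methods can suffer from a vertex singularity that is absent from the solution. They do not cover graded meshes, or weights that degenerate at the vertex as in [16]. We do not know whether the exponent $2s_5$ in Theorem 4.2 is sharp. The order $5/2$ in §5 needs no special data: on an interval or a channel, it occurs for every smooth source and every smooth target with a nonzero boundary trace.
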